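# The cost of symmetry beyond noisy gradient descent: alignment lower bounds for every efficient learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbe and Boix-Adserà showed that equivariant noisy gradient descent cannot learn a target that is poorly aligned with its symmetry group. For SGD, they proved hardness of particular functions. We prove a general lower bound for *all* efficient equivariant algorithms that tolerate label noise, assuming exponential security of lattice-based fully homomorphic encryption. It applies to every bounded function of $d^{0.99}$ of the $d$ inputs, however complicated, and to every average of such functions, on the hypercube and in Gaussian space. The exponent matches that of the noisy-GD bound up to a doubly logarithmic factor. As applications, (i) we characterize which of these targets are weak-learnable in quasi-polynomial time, and show that SGD on two layers is then as powerful as any equivariant algorithm; (ii) we show that the leap of each junta of logarithmic size determines its learning time, up to a $\log\log d$ factor in the exponent.

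## 1 Introduction

A fully-connected (FC) network with i.i.d. initial weights does not know which input coordinate is which. If the weights are Gaussian and the optimizer is SGD, it does not even know the basis [Ng04, LZA21]. Such an algorithm is *equivariant* under a group $G$: if it learns $f$, then it learns $f\circ g$ for every $g\in G$.

Abbe and Boix-Adserà [AB22] measured the price of this symmetry by the *$G$-alignment*
$$\mathcal C=\sup_{\|h\|=1}\ \mathbb E_{g\sim G}\,\langle f\circ g,h\rangle^2 .$$
Their master theorem says that equivariant noisy gradient descent (GD) needs resources $\mathcal C^{-\Omega(1)}$ to learn $f$. From it they derived a characterization of weak learning by FC networks and the necessity of the staircase property.

The proof uses population gradients and injected noise. It does not apply to SGD, Adam, or training on a fixed data set. These methods see individual samples, and SGD on a suitable architecture can simulate any efficient learner [AS20, AKMSS21]. Accordingly, the SGD results of [AB22] concern two specific functions, each related to noisy parities by a separate reduction. This leaves the following question.

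> *Does the alignment bound limit only noisy GD, or does it limit every efficient algorithm with the same symmetry?*

The question needs label noise, since Gaussian elimination learns noiseless parities equivariantly. A lower bound for all algorithms also needs a complexity assumption.

**Summary of this work.** We show that the bound limits every efficient noise-tolerant algorithm, for all targets with latent dimension up to $d^{1-\delta}$ and all mixtures of them. A single cryptographic assumption, which does not mention the target, covers all of these functions.

### 1.1 Related work

Equivariance was used for lower bounds in [Ng04, Sha18, LZA21]. Lower bounds that hold target by target, such as those of [AB22, ACHM22, ABM23], are proved for noisy GD or for statistical queries [Kea98]. Irrelevant input coordinates play a role in [ACHM22], as they do here. Statistical query bounds do not in general extend to noise-tolerant algorithms [BKW03]. For SGD itself, [ABM22] treats the two-layer mean-field regime, and [BS26] analyzes the SGD dynamics on multi-index models.

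Reductions from lattice problems do cover all algorithms. They are known for periodic neurons and Gaussian pancakes [BRST21, SZB21, GVV22], for the class of one-hidden-layer networks [LZZ24], and for the classes of juntas and decision trees [Var26]. In these works the hard functions are chosen to fit the algebra of the assumption. Here the target is given, and it may have no algebraic structure and no small circuit.

Our proof uses several known tools:

- bootstrapped homomorphic encryption [Gen09, GSW13, BV14, AP14, CGGI16] and ciphertext sanitization [DS16];
- secret sharing [Sha79] and local rounding of decryption shares [DHRW16];
- the regularity lemma of [TTV09].

Vandermonde and one-hot encodings also appear in the reductions to sparse linear equations of [JLS24, BBTV24]. The second of these loses a similar logarithmic factor in the exponent.

### 1.2 Contribution 1: Lower bounds for all efficient equivariant algorithms

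Consider labels $y\in\{\pm1\}$ with $\mathbb E[y\mid x]=\rho f(x)$. For Boolean $f$, this is random classification noise. An algorithm is *noise-tolerant* if its cost is polynomial in $1/\rho$.

**Theorem 1.1** (Informal statement of Theorem 3.1 and Corollary 3.3). *Assume that the GSW homomorphic encryption scheme, with its bootstrapping key, is exponentially secure. Let $f$ be a bounded function of $d^{0.99}$ hypercube coordinates or Gaussian directions, or an average of such functions. Suppose that $f$ has negligible weight below some degree $\omega(\log\log d)$. Then no polynomial-time equivariant algorithm weak-learns $f$ at $\rho=d^{-0.01}$.*

Quantitatively, on the hypercube a noise-tolerant equivariant algorithm needs time
$$\mathcal C^{-\Omega(1/\log\log(1/\mathcal C))},$$
throughout a range that extends beyond quasi-polynomial time. Like the theorem of [AB22], the formal statement allows a subgroup and a baseline predictor, so it also limits strong learning.

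**Proof ideas.** We must produce labeled examples of $f\circ g$ without knowing $g$. We let $g$ be determined by the secret key of the encryption scheme. The bootstrapping key is an encryption of that secret key, so we can compute an encryption of $f(gx)$. The difficulty is to obtain a label in the clear. This has to be impossible when $f$ has low degree, because such labels would reveal the key.

We split the input into blocks, and shift each block by one share of the key. Any $\kappa$ shares determine the key linearly. A ciphertext can therefore be converted into a public sign and a table of sign flips for $\kappa$ blocks. The public sign, multiplied by the $\kappa$ table entries at the secret positions, is correlated with the plaintext. We apply the whole table to the input, which preserves its distribution.

Suppose that the plaintext was the value of a function that is odd in each of these $\kappa$ blocks. Then the unknown flips change its value by exactly the factor needed for decryption. The public sign becomes a noisy label for the modified input.

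It remains to show that every high-degree latent target is nearly a combination of such odd functions, with coefficients that are not too large. This follows from a random walk estimate that does not depend on the latent dimension.

### 1.3 Contribution 2: Characterizations of learnability

**Application: weak learning.** A target of the above kind is weak-learnable by a noise-tolerant equivariant algorithm in quasi-polynomial time if and only if it has inverse quasi-polynomial weight in polylogarithmic degree. In that case SGD on a two-layer FC network succeeds. At this scale, neither depth nor the choice of equivariant optimizer helps (Theorem 3.4).

**Application: the staircase property.** Every Boolean function of at most $\log d$ coordinates with leap $l$ can be learned equivariantly in time $d^{l+O(1)}$. Every noise-tolerant equivariant algorithm needs time $d^{\Omega(l/\log\log d)}$ for it (Theorem 3.5).

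## 2 Preliminaries

**Notation.** Logarithms are in base 2, and $\chi_S(\sigma)=\prod_{j\in S}\sigma_j$. We treat two settings together:

- *Hypercube:* $\mu$ is uniform on $\{\pm1\}^d$, and $G=S_d$.
- *Gaussian:* $\mu=\mathcal N(0,I_d)$, and $G=SO(d)$.

Write $x=(w,v)$, where $w$ consists of the first $r\le d/2$ coordinates and $v$ of the other $d'=d-r$. Let $G'$ be the subgroup of $G$ that fixes $w$. Let $f_l$ be the component of $f$ of Walsh or Hermite degree $l$ in $v$. The *baseline* is $\alpha=f_0=\mathbb E[f\mid w]$. Weak learning corresponds to $r=0$. Norms of functions are in $L^2(\mu)$.

We write $\mathcal D(f,\rho)$ for the law of $(x,y)$ with $x\sim\mu$, $y\in\{\pm1\}$ and $\mathbb E[y\mid x]=\rho f(x)$.

### 2.1 Latent targets

**Definition 2.1.** A function $h$ is *$P$-latent* if $h(w,v)=h^\circ(w,Uv)$, where $h^\circ$ is measurable with values in $[-1,1]$, and $U$ has $P$ orthonormal rows. On the hypercube, the rows must be standard basis vectors. A function is *$(P,\Lambda)$-latent* if it is a finite sum $\sum_i c_ih_i$ of $P$-latent functions with $\sum_i|c_i|\le\Lambda$.

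Each $h_i$ has its own matrix $U$, so a $(P,\Lambda)$-latent function may depend on all of the inputs. Examples include:

- arbitrary bounded networks on $P$ inputs, and their averages over patches, with $\Lambda=1$;
- decision trees of depth at most $P$ with $\Lambda$ leaves;
- in the Gaussian setting, one-hidden-layer networks of any width with activations in $[-1,1]$ and output weights of $\ell_1$ norm $\Lambda$.

### 2.2 Learners and equivariance

By a *circuit* we mean a probability distribution over Boolean circuits, with inputs counted in the size. Real inputs are read through a fixed-point rounding $[x]$, whose number of bits is at most the size. A *learner* is a circuit that takes samples and a query point, and outputs a number in $[-1,1]$. Fixing the samples and the randomness gives its predictor $\hat f$.

An algorithm $\mathcal A$ is *equivariant* if $\mathcal A((gx_i,y_i)_i)\circ g$ has the same law as $\mathcal A((x_i,y_i)_i)$ for all $g\in G$. SGD and Adam on networks with an i.i.d. FC first layer are permutation-equivariant. SGD is rotation-equivariant if that layer is Gaussian. Batch size and reuse of samples do not matter [LZA21, AB22].

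We use equivariance only to transfer a guarantee from $f$ to every $f\circ g$. Rounding breaks exact rotation symmetry, so by an implementation of a rotation-equivariant algorithm we mean a circuit that keeps the guarantee on all of these targets.

### 2.3 The cryptographic assumption

We recall the scheme of [GSW13]. Let $q$ be the least prime above $n^5$, and let $J=\lceil\log q\rceil$. The secret key $t$ is uniform in $\mathbb F_q^n$. An *LWE row* is $(a,\langle a,t\rangle+e)$, where $a$ is uniform and $e$ is a discrete Gaussian of width $n$, conditioned on $|e|\le n^2$.

Let $\Gamma$ be the matrix whose rows are the standard basis vectors of $\mathbb F_q^{n+1}$ multiplied by $1,2,\dots,2^{J-1}$. For a bit $m$, the encryption $\mathrm{Enc}(m)$ is $m\Gamma$ plus a matrix of fresh LWE rows. The public key $\mathrm{pk}$ consists of $nJ+4n$ LWE rows and encryptions of the $nJ$ bits of $t$.

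**Assumption 2.2.** There is $c\in(0,1)$ such that, for all large $n$, no circuit of size $2^{cn}$ distinguishes $(\mathrm{pk},\mathrm{Enc}(0))$ from $(\mathrm{pk},\mathrm{Enc}(1))$ with advantage greater than $2^{-cn}$.

This is the circular-security assumption used for bootstrapping, at exponential strength. By averaging, it is the same for deterministic circuits as for distributions over circuits. Appendix C discusses a weaker version.

## 3 Lower bounds for all efficient equivariant algorithms

All lower bounds in this section are under Assumption 2.2.

**Theorem 3.1.** *For all $\delta,\varepsilon\in(0,1)$ there are $K,d_0$ such that the following holds for $d\ge d_0$. Let $\lambda$ be an integer with $\log d\le\lambda\le2^{(\log d)^{1/3}}$. Let $f$ take values in $[-1,1]$ and be $(d^{1-\delta},\Lambda)$-latent, where $1\le\Lambda\le2^\lambda$. Suppose that*
$$\sum_{1\le l<k}\|f_l\|^2\le2^{-K\lambda}\qquad\text{for some }k\ge\frac{K\lambda\log\lambda}{\log d}.$$
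*Let $0<\rho\le2^{-\varepsilon\lambda}/\Lambda$, and draw $g$ uniformly from $G'$.*

*(a) No circuit of size $2^\lambda$ distinguishes samples of $\mathcal D(f\circ g,\rho)$ from samples of $\mathcal D(\alpha,\rho)$ with advantage greater than $2^{-\lambda}$.*

*(b) Every learner of size $2^\lambda$ trained on $\mathcal D(f\circ g,\rho)$ satisfies*
$$\mathbb P\big[\|f\circ g-\hat f\|^2\le\|f-\alpha\|^2-2^{-\lambda}\big]\le2^{-\lambda}.$$
*In particular, an equivariant learner obeys this bound on the fixed target $f$.*

The proof is in Appendix A.

**Remark 3.2.** If $f$ is $\pm1$-valued, part (b) also holds for the labels $f(x)+\mathcal N(0,\gamma^2)$ used in [AB22], provided that $\gamma\ge\Lambda2^{\varepsilon\lambda}$. The constant $K$ changes and the probability bound doubles. See Appendix A.2.

### 3.1 Application: Characterizing weak learnability

In this subsection $r=0$. The *edge* of a predictor is $\|f\|^2-\|f-\hat f\|^2$.

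**Corollary 3.3.** *Let $f$ take values in $[-1,1]$ and be $(d^{1-\delta},\Lambda)$-latent.*

*(i) Suppose that $\Lambda\le d^{O(1)}$ and $\sum_{l<k}\|f_l\|^2=d^{-\omega(1)}$ for some $k=\omega(\log\log d)$. Then, for every fixed $\varepsilon>0$, no polynomial-size equivariant learner obtains edge $d^{-O(1)}$ with probability $d^{-O(1)}$ from $\mathcal D(f,d^{-\varepsilon}/\Lambda)$.*

*(ii) On the hypercube, let $\mathcal C$ be the alignment of $f$ under signed permutations. Let $\lambda,\Lambda,\rho$ be in the ranges of Theorem 3.1, with $3K\lambda\log\lambda\le\log(1/\mathcal C)$. Then an equivariant learner of size $2^\lambda$ obtains edge $2^{1-\lambda}$ with probability at most $2^{-\lambda}$.*

*Proof.* We have $\|f-\alpha\|^2=\|f\|^2-\|f_0\|^2$. For (i), apply Theorem 3.1 with $\lambda=\lceil C\log d\rceil$ and noise exponent $\varepsilon/(2C)$, for an arbitrarily large constant $C$.

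For (ii), the computation in [AB22, Lemma 3.5] gives $\mathcal C=\max_l\|f_l\|^2/\binom dl$. With $k=\lceil K\lambda\log\lambda/\log d\rceil$, the weight below degree $k$ is therefore at most $\mathcal Cd^k\le2^{-K\lambda}$. ∎

Say that a class of algorithms *weak-learns $\{f^{(d)}\}$ in quasi-polynomial time* if there is a constant $C$ with the following property. For all large $d$ and all $\rho\in(0,1]$, a learner in the class, of size $T=2^{(\log d)^C}\rho^{-C}$, obtains edge $1/T$ from $\mathcal D(f^{(d)},\rho)$ with probability $9/10$.

**Theorem 3.4.** *Let $f^{(d)}$ take values in $[-1,1]$ and be $(d^{1-\delta},2^{\mathrm{polylog}\,d})$-latent. The following are equivalent.*

1. *Equivariant algorithms weak-learn $\{f^{(d)}\}$ in quasi-polynomial time.*
2. *SGD on the output layer of a two-layer FC network, with Gaussian first layer and a monomial activation, does so.*
3. *There is $C$ such that, for all large $d$, the weight of $f^{(d)}$ in degrees at most $(\log d)^C$ is at least $2^{-(\log d)^C}$.*

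The proof is in Appendix B.1.

### 3.2 Application: The staircase property is necessary for every algorithm

The *leap* of a function on the hypercube is the least $l$ for which its nonzero Fourier coefficients can be ordered $S_1,S_2,\dots$ with $|S_i\setminus\bigcup_{j<i}S_j|\le l$. Equivalently, it is the least $l$ for which the function has the $l$-merged-staircase property of [AB22].

**Theorem 3.5.** *Let $f:\{\pm1\}^d\to\{\pm1\}$ depend on $P\le\log d$ coordinates and have leap $l$.*

*(i) A permutation-equivariant learner of size $d^{l+O(1)}\rho^{-O(1)}$ recovers $f$ exactly from $\mathcal D(f,\rho)$ with probability $9/10$.*

*(ii) For every $\varepsilon\in(0,1)$ there is $c'>0$ such that the following holds for large $d$. Let $\lambda$ be an integer with $3\log d\le\lambda\le c'l\log d/\log\log d$, and let $\rho\le2^{-\varepsilon\lambda}$. Then an equivariant learner of size $2^\lambda$ reaches $\|f-\hat f\|^2\le1/(2d^2)$ with probability at most $2^{-\lambda}$.*

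The proof is in Appendix B.2.

## 4 Discussion

For latent targets and their mixtures, the obstruction found in [AB22] comes from the symmetry and survives any change of optimizer. The result falls short of a complete transfer of their theory in four ways.

First, Assumption 2.2 includes circular security, which is not known to follow from plain LWE. Second, the label noise grows with $d$, although an arbitrarily small power of $d$ suffices against polynomial time when $\Lambda=1$. We do not treat constant noise. Third, polynomial-time hardness begins at degree $\omega(\log\log d)$, whereas for noisy GD it begins at $\omega(1)$. Finally, each component of the target must ignore most of the input, because the ignored coordinates carry the ciphertext. An arbitrary function of all $d$ inputs is not covered.

## References

[AB22] E. Abbe, E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. arXiv:2208.03113.

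[ABM22] E. Abbe, E. Boix-Adserà, T. Misiakiewicz. The merged-staircase property. COLT 2022.

[ABM23] E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT 2023.

[ACHM22] E. Abbe, E. Cornacchia, J. Hązła, C. Marquis. An initial alignment between neural network and target is needed for gradient descent to learn. ICML 2022.

[AKMSS21] E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS 2021.

[AP14] J. Alperin-Sheriff, C. Peikert. Faster bootstrapping with polynomial error. CRYPTO 2014.

[AS20] E. Abbe, C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992.

[BBTV24] K. Bangachev, G. Bresler, S. Tiegel, V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512.

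[BKW03] A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. JACM, 2003.

[BRST21] J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. STOC 2021.

[BS26] D. Barzilai, O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.

[BV14] Z. Brakerski, V. Vaikuntanathan. Lattice-based FHE as secure as PKE. ITCS 2014.

[CGGI16] I. Chillotti, N. Gama, M. Georgieva, M. Izabachène. Faster fully homomorphic encryption: bootstrapping in less than 0.1 seconds. ASIACRYPT 2016.

[DHRW16] Y. Dodis, S. Halevi, R. Rothblum, D. Wichs. Spooky encryption and its applications. CRYPTO 2016.

[DS16] L. Ducas, D. Stehlé. Sanitization of FHE ciphertexts. EUROCRYPT 2016.

[Gen09] C. Gentry. Fully homomorphic encryption using ideal lattices. STOC 2009.

[GSW13] C. Gentry, A. Sahai, B. Waters. Homomorphic encryption from learning with errors. CRYPTO 2013.

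[GVV22] A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. arXiv:2204.02550.

[JLS24] A. Jain, H. Lin, S. Saha. A systematic study of sparse LWE. CRYPTO 2024.

[Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.

[KF15] P. Kirchner, P.-A. Fouque. An improved BKW algorithm for LWE with applications to cryptography and lattices. CRYPTO 2015.

[LV26] H. Lin, P. N. Vasudevan. Provably subexponential algorithms for bounded-error LWE with few samples. arXiv:2610.13043.

[LZA21] Z. Li, Y. Zhang, S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? ICLR 2021.

[LZZ24] S. Li, I. Zadik, M. Zampetakis. On the hardness of learning one hidden layer neural networks. Preprint, 2024.

[Mec19] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge, 2019.

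[Ng04] A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. ICML 2004.

[Sch86] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.

[Sha18] O. Shamir. Distribution-specific hardness of learning neural networks. JMLR, 2018.

[Sha79] A. Shamir. How to share a secret. CACM, 1979.

[SZB21] M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS 2021.

[TTV09] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.

[Var26] G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514.

## Appendix A. Proof of Theorem 3.1

### A.1 Parameters and the main reduction

We may assume that $\delta\le1/2$, and we put $P=\lfloor d^{1-\delta}\rfloor$. We prove part (a) for $\lambda$ up to $9\cdot2^{(\log d)^{1/3}}$, since part (b) needs this range. Asymptotic notation refers to $d\to\infty$, uniformly in $\lambda$.

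Let $C_0\ge3$ be the absolute constant determined in Appendix A.3. Take $n=\lceil C_0\lambda/c\rceil$, with its modulus $q=d^{o(1)}$. Let $D$ be the largest power of $q$ that is at most $d^{\delta/8}$. Set
$$\kappa=\lceil n/\log_qD\rceil,\qquad A=\lceil64/\varepsilon\rceil,\qquad k_0=A\kappa,$$
$$B=\lceil80k_0\,2^{28\lambda/k_0}\rceil,\qquad\rho_0=(4\kappa)^{-\kappa}\binom B\kappa^{-1}.$$
Then $\kappa=\Theta(\lambda\log\lambda/\log d)$. It follows that $k_0\log k_0=o(\lambda)$, that $B=d^{o(1)}\le D$, and that
$$\log(1/\rho_0)\le\kappa\log(4eB)\le28\lambda/A+o(\lambda).\tag{1}$$

**Proposition A.1.** *Let $\bar h$ be a convex combination of $P$-latent functions, each with no weight below degree $k_0$. Let $\rho'\le\rho_0$, and let $g$ be uniform in $G'$. A circuit of size $2^\lambda$ has advantage $O(2^{-2\lambda})$ in distinguishing samples of $\mathcal D(\bar h\circ g,\rho')$ from samples with independent uniform labels.*

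We first deduce the theorem, and then prove the proposition.

### A.2 Proof of Theorem 3.1 from Proposition A.1

**Part (a).** The latent components of $f$ may have large low-degree parts that cancel in the sum. We remove these with a filter.

For $\vartheta\in[0,1]$, the noise operator $N_\vartheta h=\sum_l\vartheta^lh_l$ maps $P$-latent functions to $P$-latent functions. Put $\theta=2^{-4\lambda/(Ak_0)}$, and take the nodes $\vartheta_i=i\theta/k_0$ for $0\le i<k_0$. Lagrange interpolation gives numbers $b_i$ with
$$\sum_ib_i\vartheta_i^l=1\quad(0\le l<k_0),\qquad|b_i|\le(k_0/\theta)^{k_0-1}.$$
Let $Q=I-\sum_ib_iN_{\vartheta_i}$ and $Z=2(k_0/\theta)^{k_0}$. Then $1+\sum_i|b_i|\le Z$ and $\log Z=4\lambda/A+o(\lambda)$.

If $h$ is $P$-latent, then $Qh/Z$ is $P$-latent and has no weight below degree $k_0$. Hence $Qf=\Lambda Z\bar h$ for some $\bar h$ as in Proposition A.1.

Choose $K\ge8$ so large that $k\ge Ak_0$. The operator $I-Q$ fixes degree $0$, and multiplies degree $l$ by a number of size at most $Z\theta^l$. Therefore
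$$\|f-\alpha-Qf\|\le Z(2^{-K\lambda/2}+\theta^k)\le2^{-3\lambda}.$$
Replacing $f$ by $\alpha+Qf$ thus changes the law of $2^\lambda$ samples by at most $2^{-2\lambda}$ in total variation.

After this replacement, each sample is an equal mixture of $\mathcal D(\alpha,2\rho)$ and $\mathcal D(\bar h\circ g,2\rho\Lambda Z)$. By (1) and the choice of $A$, we have $2\rho\Lambda Z\le\rho_0$. Samples of the first kind do not depend on $g$, so they can be wired into the circuit. Giving uniform labels to the samples of the second kind produces $\mathcal D(\alpha,\rho)$. By Proposition A.1, the total advantage is $O(2^{-2\lambda})\le2^{-\lambda}$.

**Part (b).** A learner can add noise to its own labels, so we may assume that $\rho=2^{-\varepsilon\lambda}/\Lambda\ge2^{-2\lambda}$. Since $f\circ g-\alpha$ is orthogonal to $\alpha$,
$$\|f\circ g-\hat f\|^2\ge\|f-\alpha\|^2-2\langle f\circ g-\alpha,\hat f\rangle.$$
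On the event in (b), we thus have $\rho\langle f\circ g-\alpha,\hat f\rangle\ge2^{-3\lambda-1}$.

Consider the following test. Train the learner. Average $y\hat f(x)$ over $2^{7\lambda}$ fresh samples, and subtract its average over equally many wired-in samples of $\mathcal D(\alpha,\rho)$. Accept if the difference exceeds $2^{-3\lambda-2}$.

Given $g$ and $\hat f$, the difference has mean $\rho\langle f\circ g-\alpha,\hat f\rangle$ under $\mathcal D(f\circ g,\rho)$, and mean $0$ under $\mathcal D(\alpha,\rho)$. By Hoeffding's inequality, the advantage of the test is at least the probability in (b) minus $2\exp(-2^{\lambda-7})$. Its size is at most $2^{9\lambda}$. Part (a), with parameters $9\lambda$ and $\varepsilon/9$, proves (b) after enlarging $K$. ∎

**Proof of Remark 3.2.** Put $\rho=2^{-\varepsilon\lambda/2}/\Lambda$. Let $p$ be the density of the equal mixture of $\mathcal N(\pm1,\gamma^2)$. The two components have densities $p(a)(1\pm\tanh(a/\gamma^2))$. Replace a binary label $y$ by a draw from the density
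$$p(a)\big(1+y\,\mathrm{clip}(\rho^{-1}\tanh(a/\gamma^2))\big),$$
where clip truncates to $[-1,1]$. This integrates to one because the clipped term is odd.

If $\mathbb E[y\mid x]=\rho f(x)$, then the new label has the density of $\mathcal N(f(x),\gamma^2)$ on $|a|\le\rho\gamma^2$. The total variation error per sample is at most $2\exp(-(\rho\gamma-1)^2/2)\le2^{-3\lambda}$. Both possible draws can be wired into the circuit. Now apply the theorem with parameters $2\lambda$ and $\varepsilon/4$. ∎

### A.3 Proof of Proposition A.1

We may take $\rho'=\rho_0$, since noise can be added to the labels.

**Hiding the key in a permutation.** Let $\mathbb F$ be the field with $D$ elements. Pad $t$ with zeros and view it as a polynomial of degree less than $\kappa$ over $\mathbb F$. Its *shares* $s_1,\dots,s_B$ are its values at $B$ fixed distinct points. Any $\kappa$ shares determine $t$ by an $\mathbb F_q$-linear map.

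Let $M=\lfloor d'/(BD)\rfloor$. Index $BMD$ coordinates of $v$ by $(j,i,o)\in[B]\times[M]\times\mathbb F$, leaving fewer than $BD$ coordinates over. Fixing $j$ gives a *block*, and fixing $(j,i)$ gives a *fiber*. Let $\Pi_j$ project onto block $j$, and let $\Pi_0$ project onto the leftover coordinates. Define the shift $(\pi_sv)_{j,i,o}=v_{j,i,o+s}$, and put
$$\pi^t=\Pi_0+\sum_{j=1}^B\Pi_j\pi_{s_j}.$$
This permutation has odd order, so it lies in $G'$ in both settings. If $g$ is uniform and independent of $t$, then $g\pi^t$ is uniform.

For $h(w,v)=h^\circ(w,Uv)$, set $Y_0=Ug\Pi_0v$ and $Y_j(s)=Ug\Pi_j\pi_sv$. Then
$$h(g\pi^tx)=h^\circ(w,z),\qquad z=Y_0+\sum_jY_j(s_j).$$

The next lemma separates out parts of the vectors $Y_j(s)$ whose signs can be flipped freely.

**Lemma A.2** (Cells). *Let $h$ be $P$-latent with no weight below degree $k_0$. For each $g$ there are mutually independent random vectors $u$ and $X_j(s)\in\mathbb R^P$, for $j\in[B]$ and $s\in\mathbb F$, and a linear map $\Xi$. None of these depends on $t$, and the following hold.*

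*(i) Each cell $X_j(s)$ has a symmetric law, and $x=\Xi(u,X)$ has law $\mu$. The vectors $w$, $Y_0$ and $Y_j(s)-X_j(s)$ are functions of $u$.*

*(ii) For $\sigma\in\{\pm1\}^B$, let $z^\sigma=z+\sum_j(\sigma_j-1)X_j(s_j)$. For all $t$ and $\sigma$, the pair $(w,z^\sigma)$ has the law of $(w,Uv)$. Moreover, $x$ is a linear function of this pair plus an independent vector.*

*(iii) For a function $\varphi$, define*
$$H\varphi=\sum_{|S|\ge\kappa}\mathbb E_{\sigma\sim\{\pm1\}^B}\big[\chi_S(\sigma)\varphi(w,z^\sigma)\big].$$
*Then $\mathbb E_{g,u,X}\big[(h^\circ(w,z)-Hh^\circ)^2\big]\le2^{-6\lambda}$ for every $t$.*

We call $X_j(s_j)$ the *true cells*. By (i), $z^\sigma$ does not depend on the other cells.

The operator $H$ has a sampling formula. Draw a uniform $\kappa$-subset $T\subseteq[B]$. Let $\sigma_j$ be uniform for $j\le\max T$, and let $\sigma_j=1$ otherwise. Then
$$\rho_0H\varphi=(4\kappa)^{-\kappa}\,\mathbb E_{T,\sigma}\big[\chi_T(\sigma)\varphi(w,z^\sigma)\big].\tag{2}$$
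Indeed, $\mathbb E_\sigma[\chi_T\chi_S]$ equals one if $T$ consists of the first $\kappa$ elements of $S$, and zero otherwise. Exactly one $T$ qualifies if $|S|\ge\kappa$, and none does if $|S|<\kappa$.

**Making the target computable.** Call a function of $(w,z)$ *simple* if it has the form $C([L(w,z)])$, where $L$ is a real affine map into $\mathbb R^d$, and $C$ is a deterministic $\{0,1\}$-valued circuit of size at most $2^\lambda$. The rounding is the one used by the distinguisher. Put $\xi=2^{-3\lambda}$.

**Lemma A.3** (Regularity, after [TTV09]). *There is a function $\tilde h$ with $|\mathbb E[(h^\circ-\tilde h)\varphi]|\le\xi$ for every simple $\varphi$, under the law of $(w,Uv)$. It is obtained from $0$ by at most $\xi^{-2}$ updates $\tilde h\leftarrow\mathrm{clip}(\tilde h\pm\xi\varphi)$ with $\varphi$ simple.*

**Lemma A.4** (Real coefficients). *The $b$-bit rounding of any real affine function of $N$ bits is computed exactly by a circuit of size $\mathrm{poly}(N,b)$.*

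**Turning ciphertexts into signs.** The *phase* of $(a,b)\in\mathbb F_q^n\times\mathbb F_q$ is $b-\langle a,t\rangle$. The vector *encodes* a bit $m$ if its phase divided by $q$ is within $1/8$ of $m/2$ in $\mathbb R/\mathbb Z$.

**Lemma A.5** (Sanitized evaluation). *With probability at least $1-2^{-n}$ over $(t,\mathrm{pk})$, there are laws $\nu_0,\nu_1$, supported on encodings of $0$ and $1$, with the following property. For each deterministic circuit $\Phi(t,\beta)$, a circuit of size $|\Phi|\,n^{O(1)}$, depending only on $\Phi$, maps $(\mathrm{pk},\mathrm{Enc}(\beta))$ to a vector whose law is within $2^{-n}$ of $\nu_{\Phi(t,\beta)}$.*

**Lemma A.6** (Conversion). *Fix a $\kappa$-set $T$. A circuit of size $\mathrm{poly}(n,B,D)$, which does not depend on $t$, maps any encoding of $m$ to signs $y$ and $\eta_j(s)$, for $j\in T$ and $s\in\mathbb F$, with the following property. The vector $\eta^*=(\eta_j(s_j))_{j\in T}$ is uniform, and*
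$$\mathbb E[y\mid\eta^*]=(4\kappa)^{-\kappa}(-1)^m\chi_T(\eta^*).$$

Lemma A.5 is proved in Appendix C, and the other four lemmas in Appendix A.4.

**The reduction.** The attacker receives $(\mathrm{pk},\mathrm{Enc}(\beta))$ and draws a uniform $g\in G'$. It generates each sample independently as follows.

1. Draw a component $h$ of the mixture $\bar h$. Draw $(u,X^0)$ as in Lemma A.2, and $(T,\sigma)$ as in (2). Also draw a uniform $\zeta\in[-1,1]$ and a uniform bit $m_0$.
2. Define $\Phi(t,0)=m_0$. Define $\Phi(t,1)$ by
$$(-1)^{\Phi(t,1)}=\chi_T(\sigma)\,\mathrm{sign}\big(\tilde h(w,z_0^\sigma)-\zeta\big),$$
where $z_0^\sigma$ is the vector $z^\sigma$ computed from $(u,X^0)$.
3. Evaluate $\Phi$ by Lemma A.5. Convert the result to $(y,\eta)$ by Lemma A.6.
4. Set $X_j(s)=\eta_j(s)X^0_j(s)$ for $j\in T$, and leave the other cells unchanged. Output $([x],y)$, where $x=\Xi(u,X)$.

The attacker runs the distinguisher on these samples.

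**Size.** We wire $g$ and the draws of step 1 into the attacker. The pair $(w,z_0^\sigma)$ is a real affine function of the $BD$ bits $\mathbf 1[s_j=s]$. The vector $x$ is a real affine function of the signs $\eta_j(s)$. By Lemmas A.3 and A.4, both $\Phi$ and step 4 therefore have exact circuits of size $2^{O(\lambda)}$.

Since $n,q,BD\le d\le2^\lambda$, the whole attacker has size at most $2^{C_0\lambda}$ for an absolute constant $C_0$. This is at most $2^{cn}$.

**The law of one sample.** Fix $g$, $h$, $T$ and keys for which Lemma A.5 holds. At a cost of $2^{-n}$ in total variation, replace the ciphertext in step 3 by a draw from $\nu_m$, where $m=\Phi(t,\beta)$. Call the result an *ideal sample*.

In an ideal sample, $(y,\eta)$ depends on $(u,X^0)$ only through $m$, and $m$ depends on $X^0$ only through the true cells. The other cells are independent and symmetric. After flipping, they therefore retain their law, and they are independent of $u$, the true cells and $y$.

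By Lemma A.6, $\eta^*$ is uniform whatever the value of $m$, so it is independent of $(u,X^0)$. Thus $(u,X)$ has the law in Lemma A.2, for every $T$.

Conditional on $u$, the true cells of $X^0$ and $\eta^*$, the mean of $y$ is
$$\beta(4\kappa)^{-\kappa}\chi_T(\eta^*)\,\mathbb E_\sigma\big[\chi_T(\sigma)\tilde h(w,z_0^\sigma)\big]=\beta(4\kappa)^{-\kappa}\,\mathbb E_\sigma\big[\chi_T(\sigma)\tilde h(w,z^\sigma)\big].$$
For this equality, extend $\eta^*$ by ones outside $T$. Then $z_0^\sigma=z^{\sigma\eta^*}$, and $\sigma\eta^*$ has the same law as $\sigma$. Averaging over $T$ and using (2), we obtain
$$\mathbb E[y\mid u,X]=\beta\rho_0H\tilde h.\tag{3}$$

**Comparison with true samples.** If $\beta=0$, ideal samples have independent uniform labels.

If $\beta=1$, fix $g$ and $t$, and replace the ideal samples one at a time by samples of $\mathcal D(\bar h\circ g\pi^t,\rho_0)$. In one replacement, condition on the other samples, the randomness of the distinguisher and the component $h$. The distinguisher becomes a circuit $C([x],y)$. By (3), its acceptance probability changes by
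$$\frac{\rho_0}2\Big|\mathbb E\Big[\big(H\tilde h-h^\circ(w,z)\big)\big(C([x],1)-C([x],-1)\big)\Big]\Big|.\tag{4}$$

Fix $\sigma$ and condition on the independent vector in Lemma A.2(ii). Then $C([x],\pm1)$ is a simple function of $(w,z^\sigma)$. By (2) and Lemma A.3, replacing $\tilde h$ by $h^\circ$ changes (4) by at most $\xi$. By Lemma A.2(iii), what remains is at most $2^{-3\lambda}$ on average over $g$ and $h$.

There are at most $2^\lambda$ samples, and $cn\ge3\lambda$. The advantages of the attacker and the distinguisher therefore differ by $O(2^{-2\lambda})$. Assumption 2.2 bounds the former by $2^{-cn}$. ∎

### A.4 Proofs of auxiliary lemmas

We begin with a random walk estimate. Let $S_0,\dots,S_{k_0}$ be random subsets of $[B]$, with consecutive sets differing in at most one element. Suppose that whenever $|S_i|<2k_0$, the next step increases the size with conditional probability at least $1-5k_0/B$. Then
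$$\mathbb P[|S_{k_0}|<\kappa]\le2^{k_0}(5k_0/B)^{k_0/4}\le2^{-7\lambda}.\tag{5}$$
Indeed, $\kappa\le k_0/2$. On the event in question, all of the sets have size below $2k_0$, and more than $k_0/4$ steps fail to increase the size. A union bound over the set of these steps gives (5).

**Proof of Lemma A.2, hypercube.** The matrix $Ug$ selects $P$ distinct uniformly random coordinates, which we call *marks*. A mark is *isolated* if it lies in a fiber containing no other mark.

If the $p$-th mark is isolated and lies at $(j,i,o)$, set $X_j(s)_p=v_{j,i,o+s}$ for every $s$. Set all other cell entries to zero. Let $u$ consist of $w$ and all coordinates outside the fibers of isolated marks. Distinct cells use disjoint coordinates, which gives (i). The entries of $z^\sigma$ are distinct coordinates of $v$ with fixed signs, which gives (ii).

Expand $h^\circ(w,z)=\sum_{|I|\ge k_0}\hat h_I(w)\chi_I(z)$. Let $S(I)$ be the set of blocks containing an odd number of isolated marks from $I$. Then $\chi_I(z^\sigma)=\chi_{S(I)}(\sigma)\chi_I(z)$. The expectation in (iii) is therefore
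$$\sum_I\|\hat h_I\|^2\,\mathbb P_g[|S(I)|<\kappa].$$

Fix $I$. Place the marks one at a time, with $k_0$ elements of $I$ last, and track $S(I)$ for the marks placed so far. A new mark can change the membership only of its own block. In the last $k_0$ steps, the set grows whenever the mark lands in an empty fiber of a block outside the set. While the set has size below $2k_0$, this fails with probability at most
$$\frac{2k_0d'/B+PD+BD}{d'-P}\le\frac{5k_0}B.$$
Now (5) gives (iii).

**Proof of Lemma A.2, Gaussian.** The vectors $Y_j(s)$ from different blocks are independent. Within block $j$,
$$\mathrm{Cov}(Y_j(s),Y_j(s'))=UgWg^\top U^\top,\qquad W=\Pi_j\pi_{s-s'}.$$
The matrix $W$ has operator norm at most one and trace $MD\,\mathbf 1[s=s']$.

For unit vectors $a,b$, the function $g\mapsto a^\top UgWg^\top U^\top b$ is 2-Lipschitz and has mean $\langle a,b\rangle\,\mathrm{tr}W/d'$. By concentration on $SO(d')$ [Mec19, Theorem 5.17], it deviates from its mean by more than $\tau$ with probability at most $2e^{-\Omega(d'\tau^2)}$. Take $\tau=d^{-0.4\delta}$. Apply a union bound over the $BD$ matrices $W$, and over $a,b$ in a $1/4$-net of size $9^P$.

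Except with probability $e^{-\sqrt d}$, each of these covariance matrices is within $2\tau$ of its mean in operator norm. On that event, $Y=(Y_j(s))_{j,s}$ satisfies
$$\mathrm{Cov}(Y)\succeq\Big(\frac1B-\frac D{d'}-2D\tau\Big)I\succeq\frac{1-1/B}B\,I.$$

For such $g$, we can write $Y=X+R$, where $X\sim\mathcal N(0,\frac{1-1/B}BI)$ and $R$ is an independent Gaussian vector. We generate $v$ as its linear regression on $Y$ plus an independent residual $v^\perp$. Take $u=(w,R,v^\perp)$. Since $Y_0$ is uncorrelated with $Y$, it is a function of $v^\perp$. This proves (i). Symmetry of the cells and joint Gaussianity give (ii).

For exceptional $g$, take $X=0$ and $u=x$. Then (i) and (ii) still hold, and the error in (iii) is at most one.

For the other $g$, the standard Gaussian vectors $z$ and $z^\sigma$ have cross-covariance $\omega(\sigma)I$, where
$$\omega(\sigma)=\frac1B+\Big(1-\frac1B\Big)\frac1B\sum_j\sigma_j.$$
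Consider the walk $S_l$ that starts at $\emptyset$, stays put with probability $1/B$, and otherwise toggles a uniform element of $[B]$. It satisfies $\mathbb E\chi_{S_l}(\sigma)=\omega(\sigma)^l$.

The random variables $\psi_S=\mathbb E_\sigma[\chi_S(\sigma)h^\circ(w,z^\sigma)]$ are orthogonal, because they transform by distinct characters under flips of the true cells. The Hermite expansion and Fourier inversion give
$$\mathbb E\psi_S^2=\mathbb E_\sigma\Big[\chi_S(\sigma)\sum_{l\ge k_0}\|h_l\|^2\omega(\sigma)^l\Big]=\sum_{l\ge k_0}\|h_l\|^2\,\mathbb P[S_l=S].$$
Sum over $|S|<\kappa$, and apply (5) to the last $k_0$ steps. The error in (iii) is at most $2^{-7\lambda}+e^{-\sqrt d}\le2^{-6\lambda}$. ∎

**Proof of Lemma A.3.** If a simple $\varphi$ violates the bound, then the update with the appropriate sign decreases $\|h^\circ-\tilde h\|^2$ by at least $2\xi^2-\xi^2$. Clipping cannot increase this distance. Its initial value is at most one. ∎

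**Proof of Lemma A.4.** Treat the $N+1$ coefficients as unknowns. Requiring the given rounded value at each of the $2^N$ inputs is a feasible system of weak and strict linear inequalities. It has $0/1$ coefficients and $O(b)$-bit right-hand sides.

Such a system has a rational solution of size $\mathrm{poly}(N,b)$, regardless of the number of inequalities [Sch86, Chapter 10]. Strict inequalities are handled by maximizing a common slack variable capped at one. The circuit uses this solution. ∎

**Proof of Lemma A.6.** Given $(a,b)$, interpolation yields linear maps $L_j:\mathbb F\to\mathbb F_q$, depending only on $a$ and $T$, with $\langle a,t\rangle=\sum_{j\in T}L_j(s_j)$. Draw independent uniform $\theta_j\in\mathbb R/\mathbb Z$, and define the signs as follows.

- Set $\eta_j(s)=1$ if $L_j(s)/q+\theta_j$ is within $1/(16\kappa)$ of $0$. Set $\eta_j(s)=-1$ if it is within that distance of $1/2$. Otherwise use a fresh uniform sign.
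- Set $y=1$ if $b/q+\sum_j\theta_j$ is within $1/4$ of $0$, and $y=-1$ otherwise.

For fixed $\theta_j$, these rules are lookup tables on $\mathbb F_q$.

The variables $V_j=L_j(s_j)/q+\theta_j$ are independent and uniform, and
$$b/q+\sum_j\theta_j=m/2+e+\sum_jV_j,\qquad|e|\le1/8.$$
Adding $1/2$ to one $V_j$ shows that the law of $(y,\eta^*)$ is invariant under negating $y$ and $\eta_j^*$ together. Its only possible nonconstant Fourier coefficient is therefore $\mathbb E[y\chi_T(\eta^*)]$.

With probability $(4\kappa)^{-\kappa}$, every $V_j$ is within $1/(16\kappa)$ of $0$ or $1/2$. In that case $y\chi_T(\eta^*)=(-1)^m$, because $1/8+1/16<1/4$. In every other case, the product contains a fresh uniform sign and has mean zero. ∎

## Appendix B. Proofs of the applications

### B.1 Weak learnability: proof of Theorem 3.4

The implication (2)⇒(1) is immediate.

**Impossibility, (1)⇒(3).** Enlarge $C\ge1$ so that we may take $\Lambda=2^{(\log d)^C}$. Set
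$$\lambda=\lceil4(C+1)(\log d)^C\rceil,\qquad\varepsilon=1/(4C),\qquad\rho=2^{-\varepsilon\lambda}/\Lambda.$$
The assumed learner then has size at most $2^{\lambda/2}$ and edge at least $2^{-\lambda/2}$. By Theorem 3.1, the weight of $f^{(d)}$ below degree $\lceil K\lambda\log\lambda/\log d\rceil$, including degree zero, must exceed $2^{-K\lambda}$.

**Achievability, (3)⇒(2).** We use a random features argument, as [AB22] do for constant degree. Suppose that $f$ has weight $W$ in degrees at most $k$, where $k\ge1$.

There are at most $(2d)^k$ orthonormal basis polynomials of these degrees. The monomial coefficients of each have $\ell_1$ norm at most $k^k$. Hence some monomial, of degree $l\le k$, has correlation at least $\zeta=\sqrt W(2dk)^{-k}$ with $f$ in absolute value.

Let $p(\omega)=\mathbb E_x[f(x)\langle\omega,x\rangle^l]$, for $\omega\sim\mathcal N(0,I_d)$. One of its top-degree coefficients has size at least $\zeta$, so $\mathbb Ep^2\ge\zeta^2$. Hypercontractivity gives $\mathbb Ep^4\le9^l(\mathbb Ep^2)^2$. By the Paley–Zygmund inequality, $\mathbb P[p^2\ge\zeta^2/2]\ge9^{-k}/4$.

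Use $m=20\cdot9^k$ hidden units, with features $\phi(x)=(\langle\omega_j,x\rangle^l)_{j\le m}$. Put $\mathbf p=\mathbb E_x[f\phi]$, and set
$$V=10^4m\,(2k(d+2k))^k,\qquad N=\Big\lceil\frac{10^4V}{\rho^2\zeta^2}\Big\rceil,\qquad\tau=\frac{\rho\zeta}{10V^{3/2}}.$$
We have $\mathbb E_{\omega,x}\|\phi\|^2\le V/10^4$. By the preceding paragraph and Markov's inequality, the following hold together with probability greater than $0.95$:
$$\|\mathbf p\|^2\ge\frac{\zeta^2}2,\qquad\mathbb E_x\|\phi\|^2\le V,\qquad\frac1N\sum_i\|\phi(x_i)\|^2\le V,\qquad\Big\|\frac1N\sum_iy_i\phi(x_i)-\rho\mathbf p\Big\|\le\frac{\rho\zeta}{10}.$$

Start the output weights at $a_0=0$, and run SGD on the square loss with step size $\tau/(2N)$:
$$a_i=a_{i-1}+\frac\tau N\big(y_i-\langle a_{i-1},\phi(x_i)\rangle\big)\phi(x_i).$$
Since $\tau V\le1$, the linear part of each update is nonexpansive. Thus $\|a_i\|\le\tau\sqrt V$ for all $i$. Summing the updates gives $a_N=\tau(\rho\mathbf p+e)$, where
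$$\|e\|\le\rho\zeta/10+\tau V^{3/2}\le\rho\|\mathbf p\|/2.$$
The edge is therefore at least
$$2\langle a_N,\mathbf p\rangle-V\|a_N\|^2\ge\tau\rho\|\mathbf p\|^2\big(1-\tfrac94\tau\rho V\big)\ge\tau\rho\zeta^2/4.$$

Clipping the output only improves the loss. The number of operations and the inverse edge are polynomial in $(2dk)^k/(W\rho)$. The same guarantee holds for every $f\circ g$. Since the updates are nonexpansive, rounding errors accumulate additively, and polynomially many bits in these parameters preserve half of the edge. ∎

### B.2 The staircase property: proof of Theorem 3.5

All Fourier coefficients of $f$ are integer multiples of $2^{-P}\ge1/d$.

**(i)** By Hoeffding's inequality, $O(d^2\rho^{-2}\log^2d)$ samples estimate all coefficients of order at most $2P$ to within $2^{-P-2}$, with probability $9/10$. Rounding then gives their exact values.

Start with $R=\emptyset$. Compute all coefficients $S$ with $|S\setminus R|\le l$, and add to $R$ the coordinates of those that are nonzero. Repeat this $P+1$ times. By the definition of the leap, every nonzero coefficient is found. Each round examines at most $2^P(d+1)^l$ sets, and the procedure is permutation-equivariant.

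**(ii)** Run the same closure on the true coefficients, with $l-1$ in place of $l$. It stops at a set $R$ that fails to contain some nonzero coefficient. Every nonzero coefficient $S\not\subseteq R$ has $|S\setminus R|\ge l$.

Take $w=x_R$. Then $f_j=0$ for $1\le j<l$, and $\|f-\alpha\|^2\ge d^{-2}$. Choose $c'=1/(2K)$. Since $\lambda\le\log^2d$, we have $K\lambda\log\lambda/\log d\le l$. Theorem 3.1 applies with $k=l$ and $\Lambda=1$. Finally, $d^{-2}-2^{-\lambda}\ge1/(2d^2)$. ∎

## Appendix C. On the cryptographic assumption

### C.1 Proof of Lemma A.5

The lemma combines bootstrapping by branching programs [BV14, AP14, CGGI16] with the sanitization of [DS16]. We include the proof for our parameters.

**Selection.** For $\mathbf c\in\mathbb F_q^{n+1}$, let $\mathrm{bits}(\mathbf c)$ be its binary expansion, so that $\mathrm{bits}(\mathbf c)\Gamma=\mathbf c$. For any $\mathbf c_0,\mathbf c_1$, the vector
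$$\mathbf c_0+\mathrm{bits}(\mathbf c_1-\mathbf c_0)\,\mathrm{Enc}(m)$$
has the phase of $\mathbf c_m$, up to an error of at most $(n+1)Jn^2$. Taking $\mathbf c_i=(0,i\lfloor q/2\rfloor)$ gives encodings of $\beta$ and of the bits of $t$.

**Gates.** Fix two encodings and a binary gate. Consider the function of $t$ that decodes both vectors and applies the gate. It has a branching program of length $nJ$ and width $q^2$, which reads the bits of $t$ and stores two partial inner products.

Label each sink of value $i$ by $(0,i\lfloor q/2\rfloor)$. Label the other nodes backwards by selection, using the encrypted key bits. If $m$ is the value of the gate, the root has phase $m\lfloor q/2\rfloor+O(n^4J^2)$. This error is $o(q)$ and does not depend on the input errors. We can thus evaluate $\Phi$ gate by gate.

**Sanitization.** By the leftover hash lemma, a random subset sum of the $a$-parts of the public LWE rows has expected distance at most $2^{-2n-1}$ from uniform. Except with probability $2^{-n}$ over the keys, this distance is at most $1/8$. Fix such keys.

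One round of sanitization applies the identity gate, adds a random subset sum of the public rows, and adds a uniform integer from $[-q/16,q/16]$ to the last coordinate. It maps encodings of $m$ to encodings of $m$.

Before the last addition, the phase error is $o(q)$. The output is therefore within $1/8+o(1)\le1/4$ of a fixed law, in which $a$ is uniform and the phase is independently $m\lfloor q/2\rfloor$ plus that uniform integer.

Hence one round sends any two encodings of $m$ to laws at distance at most $1/2$. After $n$ rounds the distance is at most $2^{-n}$. Let $\nu_m$ be the law obtained after $n$ rounds from $(0,m\lfloor q/2\rfloor)$. ∎

### C.2 Weaker security

The subexponential LWE algorithms of [KF15, LV26] exploit very small secrets or errors. Assumption 2.2 uses uniform secrets and errors of polynomial width.

Fully exponential security is needed only for the $\log\log d$ threshold. Suppose that the assumption holds with $n^a$ in place of $cn$, for some $a\in(1/2,1)$. For $\lambda=O(\log d)$, take $n=\lceil(C_0\lambda)^{1/a}\rceil$ in Appendix A.1. Then
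$$\kappa=\Theta\big((\log d)^{1/a-1}\log\log d\big).$$
The estimates $k_0\log k_0=o(\lambda)$ and $B=d^{o(1)}$ still hold, and the rest of the proof is unchanged. Corollary 3.3(i) follows with $k=\omega\big((\log d)^{1/a-1}\log\log d\big)$.
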